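# Sharp Limits of Nonparametric Instrumental Variable Inference from Many Small or Weak Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A categorical instrument divides a sample into $K$ cells of $n$ units, and the target is a linear functional of a nonparametric structural function. Van der Laan, Kallus and Bibaut (2025) proved that a jackknife debiased estimator is asymptotically normal when $n/\log K\to\infty$, the functional is nearly identified, and the nuisance estimators converge quickly. They left efficiency with bounded $n$ open.

We characterize the shortest expected length of a confidence interval that is valid without these conditions. At every design with overlap, it is governed by a modulus of continuity for the operator that predicts one unit from the other units in its cell. Our nonasymptotic bounds match up to a constant when $n$ is bounded. When $n$ grows and each instrument is weak, they match up to a constant and an arbitrarily small proportional change in $n$. Each additional unit per cell can improve the polynomial rate: in a wrapped normal design, the optimal length for the mean outcome of a new experiment is $K^{-(n-1)/(2n)+o(1)}$.

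For fixed $n$ we also derive the efficiency bound, show that it exceeds the large-cell bound except in a trivial case, and attain it without nuisance rate conditions. Finally, we remove the growth condition on $n$ from the original normality theorem.

***Keywords:*** nonparametric instrumental variables; many weak instruments; jackknife; honest confidence intervals; modulus of continuity; semiparametric efficiency

## 1 Introduction

A collection of randomized experiments can reveal how a confounded variable $X$ affects an outcome $Y$. Each experimental arm shifts the distribution of $X$, so the label of the arm is an instrument. Online platforms use this device to link short-term metrics to long-term outcomes (Peysakhovich and Eckles, 2018), and judge designs have the same structure. Leaving the structural function unspecified gives a nonparametric instrumental variable (NPIV) model (Newey and Powell, 2003). Its instrument has many levels, or *cells*, and each cell carries little information.

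In linear models, jackknife instrumental variable estimation (JIVE) avoids the resulting bias by building each unit's instrument from other units (Angrist et al., 1999). Bibaut et al. (2024) and van der Laan et al. (2025), henceforth VKB, carried this idea to NPIV. The main inferential result of VKB, their Theorem 6, states that a debiased estimator called DML–JIVE is asymptotically normal. Its variance is the one it would have if the weight for each cell were known.

That theorem has three substantive hypotheses. Every cell must grow faster than $\log K$, the identification gap must be negligible relative to the standard error, and the nuisance estimators must satisfy product rate conditions. The sufficient conditions VKB give for those rates require polynomially growing cells. In their Section 7.3, they ask whether full efficiency is possible with bounded cells.

We address this through a more general question: for a given population of experiments and a given cell size, how short can a valid confidence interval be? The answer is not governed by the usual NPIV operator, which conditions on the instrument. It is governed by conditioning on the *data* of the other units in the cell.

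### 1.1 Contributions of this work

**Normality without growing cells.** Theorem 1 shows that DML–JIVE is asymptotically normal under the remaining conditions of VKB as soon as every cell has two units. Their full conclusion holds when the average cell size diverges, at any speed.

**The optimal length at every design.** Our main result, Theorem 2, bounds the shortest honest interval from above and below by a leave-one-out modulus of continuity. It holds for all $K$ and $n$ and needs no identification, source, or rate condition. It therefore covers root-$N$ rates, slower rates, and partial identification together. For fixed $n$ it gives a necessary and sufficient condition for root-$N$ inference. A single tuning-free interval is nearly optimal at all smooth designs (Theorem 3).

**A strict hierarchy of cell sizes.** In a wrapped normal design, cells of size $n$ raise the singular values of the NPIV operator to the power $n/(n-1)$ (Theorem 4). For every $n\ge2$, some functionals then admit root-$N$ inference with cells of size $n+1$ but not $n$. No instrument of the JIVE form represents these functionals.

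**Efficiency with bounded cells.** Theorem 5 gives the exact efficiency bound for fixed $n$, without surjectivity of the NPIV operator. It is strictly larger than the large-cell bound, except for multiples of the pooled mean. This answers the question of VKB negatively when cells are sampled from a population. Theorem 6 gives an estimator that attains the bound.

Section 2 introduces the model and discusses related work. Section 3 treats DML–JIVE, Section 4 presents the main theorem, and Section 5 develops the efficiency theory. All proofs are in the appendices.

## 2 Problem set-up

### 2.1 Data structure and target parameter

Cell $k\in\{1,\dots,K\}$ contains $n_k\ge2$ independent observations $O_{ki}=(X_{ki},Y_{ki})$ from a law $P_k$ on $\mathcal X\times[-1,1]$, where $\mathcal X\subseteq\mathbb R^d$ is Borel. Cells are independent, and $N=\sum_kn_k$. We write $Pf=\int f\,dP$. A law $P$ is *compatible* with $h$ if

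$$P\{Y-h(X)\}=0.$$

The statistical model is that every $P_k$ is compatible with one structural function $h^\star$ in a known class $\mathcal H$. The target is $\psi(h^\star)$ for a known linear functional $\psi$. Let $N_\infty$ denote covering numbers in the supremum norm.

**C1)** *(Structural class.)* $\mathcal H$ is convex, closed in the supremum norm, and bounded by $1$. For some $\gamma>1/2$ and all $\epsilon>0$, $\log N_\infty(\epsilon,\mathcal H)\le C_0\epsilon^{-1/\gamma}$. The functional $\psi$ is continuous on $\mathcal H$ in the supremum norm.

The convexity and entropy requirements correspond to Condition A1 of VKB. We put $\varepsilon=Y-h^\star(X)$ and $\mathcal F=\mathcal H-h^\star$.

Fix $a\in(0,1/4]$. An interval $\widehat C$ is *honest* if $\Pr\{\psi(h)\in\widehat C\}\ge1-a$ for every $h\in\mathcal H$ and every fixed array $(P_1,\dots,P_K)$ compatible with $h$.

### 2.2 Notation and the leave-one-out operator

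Outside Section 3, all cells have size $n$. A *design* is a probability distribution $G$ on laws compatible with $h^\star$. We evaluate procedures with $P_1,\dots,P_K$ drawn independently from $G$, and define

$$L_{K,n}(G)=\inf\{E_G|\widehat C|:\widehat C\text{ is honest}\}.$$

Coverage is required conditionally on the cell laws. Only length is averaged. This averaging prevents a procedure tailored to one labelled array from having the ideal weight of each cell built in.

Let $P\sim G$ and, given $P$, let $O_1,O_2,\dots$ be independent draws from $P$. For bounded $f$ on $\mathcal X$ and $\ell\ge2$, define

$$Tf=Pf,\qquad A_\ell f=E\{f(X_1)\mid O_2,\dots,O_\ell\}.$$

Here $T$ is the usual NPIV operator, and $A_\ell$ is the *leave-one-out operator*. Unsubscripted norms are $L^2$ or $\ell^2$ norms. By martingale convergence, $\|A_\ell f\|$ increases to $\|Tf\|$. Moreover,

$$\|Tf\|^2=E\{f(X_1)f(X_2)\}\le\|f\|_\infty\|A_\ell f\|.\tag{1}$$

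All these operators thus have the same null space, although their degrees of ill-posedness can differ. The *leave-one-out modulus* is

$$\omega_\ell(\delta)=\sup\{\psi(f)-\psi(f'):f,f'\in\mathcal F,\ \|A_\ell f\|\le\delta,\ \|A_\ell f'\|\le\delta\}.$$

It is nonincreasing in $\ell$, and $\omega_\ell(0)$ is the length of the identified set under $G$. Since $\mathcal F$ is convex and contains $0$,

$$\omega_\ell(t)\le\max(1,t/\delta)\,\omega_\ell(\delta)\qquad(t\ge0,\ \delta>0).\tag{2}$$

Let $\bar P=\int P\,dG$. We measure the strength of individual instruments by

$$\Delta=\operatorname*{ess\,sup}_{P\sim G}\ \sup_{f:\mathcal X\to[-1,1]}|Pf-\bar Pf|\le2.$$

We use two conditions on the design.

**C2)** *(Overlap.)* There are a signed measure $\nu$ and $\kappa<\infty$ such that $\nu1=0$, $\nu\varepsilon=1$, and $|\nu|\le\kappa P$ for $G$-almost every $P$.

**C3)** *(Bounded densities.)* For a probability measure $\mu$ with $\mu\varepsilon^2>0$ and some $b<\infty$, $G$-almost every $P$ has a $\mu$-density $p$ with values in $[1/b,b]$.

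If $P\ge c\bar P$ almost surely and $\bar P\varepsilon^2>0$, then C2 holds with $d\nu=\varepsilon\,d\bar P/\bar P\varepsilon^2$ and $\kappa=2/(c\bar P\varepsilon^2)$. Thus C3 implies C2. Neither condition requires the instruments to be relevant.

**Example 1** (Wrapped normal experiments). Let $\mathcal X$ be the circle with its uniform probability measure. Fix $\lambda\in(0,1)$ and put $\lambda_j=\lambda^{j^2}$. Let $\xi$ have the wrapped normal density $p_\xi(x)=\sum_{j\in\mathbb Z}\lambda_je^{\mathrm ijx}$. Each experiment has an unobserved, uniformly distributed location $z$, and generates

$$X=z+\xi,\qquad Y\in\{-1,1\},\qquad E(Y\mid z,\xi)=h^\star(X)+c_0\{1-1/p_\xi(\xi)\}.$$

The last term is a mean-zero confounding effect, with $c_0$ small enough that it is bounded by $1/4$. Let $\mathcal H$ consist of the real functions whose Fourier coefficients satisfy $\sum_j(1+j^2)^2|h_j|^2\le1/9$. These functions are uniformly Lipschitz and bounded by $1/2$. Let $h^\star$ be a trigonometric polynomial with $2h^\star\in\mathcal H$. For $\theta>0$, the target

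$$\psi_\theta(h)=\sum_j\lambda_j^\theta h_j$$

is the mean of $h(X)$ in a new experiment whose variance parameter is $\theta$ times that of the old ones. Conditions C1 and C3 hold with $\mu$ uniform.

### 2.3 Connections to prior work

The closest works are Bibaut et al. (2024) and VKB. Both weight a residual by an average of $\beta(X_{kj})$ over other units in its cell. We take the within-cell construction from them and allow an arbitrary function of those units. For linear models, many-instrument variances go back to Bekker (1994) and, for JIVE, to Chao et al. (2012). Hahn (2002) and Kolesár (2018) study efficiency, and Mikusheva and Sun (2022) find the threshold for consistent testing. Schur et al. (2026) consider linear effects estimated from many small experiments with unpaired data.

For independent sampling with an observed instrument, Severini and Tripathi (2012) give efficiency bounds and a necessary condition for root-$N$ estimation. Bennett et al. (2022) and Shen et al. (2026) develop debiased inference. Smucler et al. (2025) and Graham and Rotnitzky (2026) show that Wald intervals can fail to be uniformly valid, which motivates our use of honest intervals. These results do not quantify the information lost through small cells.

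Describing optimal inference by a modulus is due to Donoho and Liu (1991) and Donoho (1994), whose duality argument we use. Benchmarking length at a single distribution follows Cai et al. (2013). Our intervals project a moment test, in the tradition of Anderson and Rubin (1949). Feng et al. (2021) use a related construction for off-policy evaluation. The principal new step here is the lower bound, which shows that $A_n$ is the correct operator even though the model is not convex.

## 3 Large-sample theory for DML–JIVE with arbitrary cell sizes

This section uses the fixed triangular arrays of VKB, with unequal cell sizes and $N\to\infty$. Norms and inner products give cell $k$ weight $n_k/N$. Let $(T_Kh)(k)=P_kh$, and suppose $\psi$ has a Riesz representer $\alpha_K$. Let $\Pi_K$ project onto the range of $T_K^*$. Put $h_K=\Pi_Kh^\star$, and let $\beta_K$ solve $T_K^*T_K\beta_K=\Pi_K\alpha_K$. Define

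$$\varphi_K(k,x,y)=(T_K\beta_K)(k)\{y-h_K(x)\},\qquad\sigma_K=\|\varphi_K\|.$$

For unit $(k,i)$, fix a set $I_{ki}$ of at least $n_k/3$ other units in its cell, and put $w_{kij}=\mathbf 1\{j\in I_{ki}\}/|I_{ki}|$. The estimator is

$$\widehat\psi^{\,\rm J}=\psi(\widehat h)+\frac1N\sum_{k,i,j}w_{kij}\,\widehat\beta(X_{kj})\{Y_{ki}-\widehat h(X_{ki})\}.$$

It covers both the two-fold and leave-one-out versions of DML–JIVE. Condition D1 of VKB is $\min_kn_k/\log K\to\infty$. Their other conditions, with boundedness read in the supremum norm, are as follows.

**D2)** $\widehat h$ and $\widehat\beta$ are computed from independent data.

**D3)** $\|\widehat h\|_\infty=O_p(1)$ and $\|\widehat\beta\|_\infty=O_p(\sigma_K)$.

**D4)** $\liminf\sigma_K>0$, and $\|\varphi_K\|_{L^s}=O(\sigma_K)$ for some $s>2$.

**D5)** $\|\widehat h-h_K\|$ and $\|T_K(\widehat\beta-\beta_K)\|$ are $o_p(1)$. Both $\langle T_K(\widehat\beta-\beta_K),T_K(\widehat h-h_K)\rangle$ and $\langle\alpha_K-\Pi_K\alpha_K,\widehat h-h_K\rangle$ are $o_p(\sigma_KN^{-1/2})$.

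**D6)** $\psi(h_K)-\psi(h^\star)=o(\sigma_KN^{-1/2})$.

Let $s_K^2=\sigma_K^2+N^{-1}\sum_kv_k$, where

$$v_k=\sum_{i,j}\Big\{w_{kij}^2\operatorname{Var}_{P_k}(\widehat\beta)\operatorname{Var}_{P_k}(Y-\widehat h)+w_{kij}w_{kji}\operatorname{Cov}_{P_k}(\widehat\beta,Y-\widehat h)^2\Big\}.$$

**Theorem 1** (Normality without cell growth). *Under D2–D5, for any cell sizes $n_k\ge2$,*

$$\sqrt N\,\{\widehat\psi^{\,\rm J}-\psi(h_K)\}/s_K\xrightarrow{d}\mathcal N(0,1),\qquad s_K^2=\sigma_K^2\{1+O_p(K/N)\}.$$

*If $N/K\to\infty$, then $\widehat\psi^{\,\rm J}-\psi(h_K)=N^{-1}\sum_{k,i}\varphi_K(k,O_{ki})+o_p(\sigma_KN^{-1/2})$. Under D6, $h_K$ may be replaced by $h^\star$ in the target.*

Bounded cells therefore do not require the less efficient single-split estimator of VKB. The extra variance has the form familiar from Chao et al. (2012). Theorem 1 still relies on D3, D5 and D6, however, and it does not say whether the extra variance can be avoided. The next two sections address these points.

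## 4 Optimal inference without identification or rate conditions

### 4.1 Honest leave-out intervals

Choose $1\le m\le n-1$, and let $W_k=(O_{k,m+1},\dots,O_{kn})$. Let $\Phi$ be any measurable $\ell^2$-valued function of $W_k$ with first coordinate $1$. Put

$$S(h)=\frac1{Km}\sum_{k=1}^K\sum_{i=1}^m\Phi(W_k)\{Y_{ki}-h(X_{ki})\},\qquad\widehat\tau^2=\frac1K\sum_{k=1}^K\|\Phi(W_k)\|^2,$$

and define

$$\widehat C_\Phi=\big\{\psi(h):h\in\mathcal H,\ \|S(h)\|\le2\widehat\tau/\sqrt{aKm}\big\}.\tag{3}$$

The endpoints solve convex programs, and an empty interval has length zero. The interval is honest for every $\Phi$ and every sample size (Lemma 2).

**Theorem 2** (Optimal length). *Assume C1. Let $K\ge1$, $n\ge2$, $1\le m\le n-1$, and $\delta=(Km)^{-1/2}$. Every design satisfying C2 obeys*

$$\frac{m}{300\,\kappa n}\,\omega_{n+m-1}(\delta)\ \le\ L_{K,n}(G)\ \le\ C\,(1+\sqrt m\,\Delta)\,\omega_{n-m+1}(\delta),\tag{4}$$

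*where $C$ depends only on $a$, $C_0$ and $\gamma$. The upper bound does not require C2 and is achieved by an interval of the form (3).*

The design may change with $K$ and $n$. Taking $m=1$ or $m=\lceil\epsilon n\rceil$ and using (2) gives the following.

**Corollary 1** (Small cells and weak cells). *Assume C1 and C2.*

*(i) For all $K$ and $n$,*

$$\frac{\omega_n(K^{-1/2})}{300\,\kappa n}\le L_{K,n}(G)\le3C\,\omega_n(K^{-1/2}).$$

*(ii) Fix $\epsilon\in(0,1/2)$. Uniformly over $K$, $n$ and designs for which $\kappa$ and $n\Delta^2$ are bounded by a fixed constant,*

$$\omega_{\lfloor(1+\epsilon)n\rfloor}(N^{-1/2})\ \lesssim\ L_{K,n}(G)\ \lesssim\ \omega_{\lceil(1-\epsilon)n\rceil}(N^{-1/2}).$$

Part (i) is sharp up to a constant for bounded cells. It is sharp up to a logarithm throughout the range $n=O(\log K)$ that D1 excludes. Part (ii) allows arbitrarily large experiments whose effects are at most of the order of their standard errors, as is typical of A/B tests.

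The lower bound moves each cell law $P$ in the fixed direction $\nu$ by an amount proportional to $Pf$. This makes every cell compatible with $h^\star+f$. The displacement has size $\|Tf\|$, but we show that its statistical effect is controlled by $\|A_{n+m-1}f\|$, which can be far smaller. The resulting two designs also limit the accuracy of any point estimator.

**Remark.** The factor $1+\sqrt m\Delta$ cannot be dropped. Let $\mathcal X=\{-1,1\}$, $\mathcal H=\{x\mapsto tx:|t|\le1\}$ and $\psi=t$, with $Y$ an independent fair sign. With probability $1/(4K)$ a cell has $X\equiv1$, and otherwise $X$ is uniform. With probability at least $3/4$ all cells are compatible with every $t$, so $L_{K,n}\ge3/4$. But if $n-m\ge\log_2(4K)$, Bayes' rule gives $\|A_{n-m+1}x\|^2\ge1/(16K)$, and hence $\omega_{n-m+1}(\delta)\le8/\sqrt m$.

### 4.2 When root-$N$ inference is possible

Fix $n$ and write $W=(O_2,\dots,O_n)$. A symmetric function $g$ with $Eg(W)^2<\infty$ is a *representing instrument* if

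$$E\{g(W)f(X_1)\}=\psi(f)\qquad\text{for all }f\in\mathcal F.\tag{5}$$

We call $h^\star$ *interior* if, for each $f\in\mathcal F$, some $t>0$ has $-tf\in\mathcal F$.

**Corollary 2** (Root-$N$ criterion). *Fix $n$ and $G$. Assume C1 and C2, with $h^\star$ interior. If a representing instrument exists, then $L_{K,n}(G)=O(K^{-1/2})$. Otherwise, $\sqrt K\,L_{K,n}(G)\to\infty$.*

DML–JIVE uses additive instruments $g(W)=(n-1)^{-1}\sum_{l\ge2}\beta(X_l)$. For these, (5) becomes $\langle T\beta,Tf\rangle=\psi(f)$, the strong identification condition of Bennett et al. (2022). That condition does not depend on $n$, whereas (5) becomes weaker as $n$ grows.

### 4.3 A single interval for all smooth designs

The map $\Phi$ used for the upper bound in (4) depends on $G$. For smooth designs, knowledge of $G$ is nearly unnecessary. Let $e_1=1,e_2,\dots$ be an orthonormal basis of $L^2(\mu)$ for a known $\mu$. Take $m=1$ and

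$$\Phi^\circ(o_2,\dots,o_n)=\Big(\prod_{l=2}^n\frac{e_{j_l}(o_l)}{j_l}\Big)_{j_2,\dots,j_n\ge1}.$$

On the null set where this array is not square summable, set $\Phi^\circ=(1,0,0,\dots)$. Let $\rho_D=\int\|p-p^{[D]}\|^2_{L^2(\mu)}dG$, where $p^{[D]}$ is the projection of $p$ onto $e_1,\dots,e_D$.

**Theorem 3** (Adaptation). *Under C1 and C3, the honest interval $\widehat C_{\Phi^\circ}$ satisfies*

$$E_G|\widehat C_{\Phi^\circ}|\le C'\inf_{D\ge1}\big(D^{n-1}+\sqrt K\rho_D\big)\,\omega_n(K^{-1/2}),$$

*where $C'$ depends only on $a,b,n,C_0,\gamma$.*

For fixed $n$ and $G$, the ratio of this length to $L_{K,n}(G)$ is bounded if $\mu$ has finite support. It is polylogarithmic if $\rho_D=O(e^{-D^c})$ for some $c>0$. It is $K^{o(1)}$ if $\rho_D$ decays faster than every power of $D$.

### 4.4 The effect of cell size on the rate

**Theorem 4** (Example 1, continued). *Fix $n\ge2$ and $\theta>0$, and put $r=n/(n-1)$.*

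*(i) Uniformly in $f$, $\|A_nf\|^2\asymp\sum_j\lambda_j^{2r}|f_j|^2$, whereas $\|Tf\|^2=\sum_j\lambda_j^2|f_j|^2$.*

*(ii) For the target $\psi_\theta$,*

$$L_{K,n}(G)=K^{-\frac12\min\{1,\ \theta(n-1)/n\}+o(1)}.$$

*Moreover, $L_{K,n}(G)=O(K^{-1/2})$ if and only if $\theta>r$.*

*(iii) If $\theta>r$, there is an infinitely differentiable representing instrument. An additive one exists if and only if $\theta>2$.*

When the new experiment resembles the old ones ($\theta=1$), cells of sizes $2$, $3$ and $4$ give the exponents $1/4$, $1/3$ and $3/8$. When $\theta=3/2$, root-$N$ inference is impossible for $n\le3$ and possible for $n\ge4$. No additive instrument represents that functional at any cell size. With a trigonometric basis, the interval of Theorem 3 achieves all these rates up to logarithms.

## 5 Efficiency theory with bounded cells

### 5.1 The efficiency bound

Fix $n\ge2$ and $G$. Writing $o_{-i}$ for a cell with unit $i$ removed, define

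$$\varphi_g(o_1,\dots,o_n)=\frac1n\sum_{i=1}^ng(o_{-i})\,\varepsilon(o_i),\qquad V_n=\inf\{E\varphi_g^2:g\text{ is a representing instrument}\}.$$

The large-cell benchmark allows the weight of a cell to depend on its unknown law:

$$V_\infty=\inf\Big\{\int q(P)^2P\varepsilon^2\,dG:\ \int q(P)\,Pf\,dG=\psi(f)\text{ for all }f\in\mathcal F\Big\}.$$

This is the population counterpart of $\sigma_K^2$, optimized over dual solutions. For example, suppose $\mathcal X$ is finite, $\mathcal F$ spans all functions, $T$ is injective, and $P\varepsilon^2$ is constant. Then $\sigma_K^2\to V_\infty$ almost surely, by the law of large numbers for the second-moment matrix of the cell distributions. Since $V_n$ is a variance per cell, it should be compared with $V_\infty/n$.

**Theorem 5** (Efficiency bound). *Assume C1 and C3, and suppose a representing instrument exists. Then $V_n$ is attained by an almost surely unique $g^\star$. There is a family of paths $t\mapsto(G_t,h_t)$ starting at $(G,h^\star)$, with $h_t\in\mathcal H$ and $G_t$ compatible with $h_t$, along which the law of one cell is differentiable in quadratic mean. For this family:*

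*(i) The efficient influence function is $\varphi_{g^\star}$. For every regular estimator, the limit law of $\sqrt K\{\widehat\psi-\psi(h^\star)\}$ is a convolution of $\mathcal N(0,V_n)$ with another distribution.*

*(ii) Every estimator satisfies*

$$\sup_I\ \liminf_{K\to\infty}\ \max_{\text{paths in }I}\ K\,E_{G_{1/\sqrt K}}\{\widehat\psi-\psi(h_{1/\sqrt K})\}^2\ge V_n,$$

*where $I$ ranges over finite sets of paths.*

*Furthermore, $nV_n>V_\infty$ unless $\psi$ is a multiple of $f\mapsto\bar Pf$ on $\mathcal F$.*

**Example 1** (continued). The dual equation forces $q$ to have Fourier coefficients $\lambda_j^{\theta-1}$ as a function of $z$. Hence $V_\infty<\infty$ exactly when $\theta>1$. For $1<\theta\le n/(n-1)$, the large-cell bound is finite, yet by Theorem 4 even its rate cannot be attained.

### 5.2 An estimator attaining the bound

**E1)** *(Limiting identification.)* $h^\star$ is the only member of $\mathcal H$ compatible with $G$-almost every $P$.

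**E2)** *(Realizability.)* $\mathcal G$ is a convex, uniformly bounded, supremum-norm closed class of symmetric functions of $W$. It satisfies the entropy bound in C1 and contains a representing instrument. Distinct members differ with positive probability.

Condition E1 permits identification to fail conditionally on the cells at every finite $K$, and it imposes no rate on the identification gap.

Let $\mathbb E_K$ denote the average over all $N$ units, with instruments evaluated at the other units of the same cell. Put $g_h(W)=(n-1)^{-1}\sum_{l\ge2}\{Y_l-h(X_l)\}$ and $\mathcal G^+=\mathcal G\cup\{g_h:h\in\mathcal H\}\cup\{0\}$. Fix $0<\zeta<1-1/(2\gamma)$ and define

$$\widehat\Gamma(h)=\sup_{g\ne g'\in\mathcal G^+}\frac{|\mathbb E_K[(g-g')(Y-h)]|}{\|g-g'\|_\infty^\zeta},\qquad\widehat B(g)=\sup_{h,h'\in\mathcal H}\big|\psi(h-h')-\mathbb E_K[g\,(h-h')]\big|.$$

Let $\widehat V(g,h)$ be the average of $\varphi_g^2$ over cells, computed with $h$ in place of $h^\star$. Our estimator is

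$$\widehat\psi=\psi(\widehat h)+\mathbb E_K[\widehat g\,(Y-\widehat h)],$$

where

$$\widehat h\in\operatorname*{arg\,min}_{h\in\mathcal H}\widehat\Gamma(h),\qquad\widehat g\in\operatorname*{arg\,min}_{g\in\mathcal G}\{\widehat V(g,\widehat h)+K^{1/4}\widehat B(g)\}.$$

The first step modifies a minimax moment criterion (Dikkala et al., 2020). The second adapts the balancing weights of Hirshberg and Wager (2021). The denominator in $\widehat\Gamma$ makes consistency of $\widehat g$ sufficient, with no rate.

**Theorem 6** (Asymptotic linearity without rate conditions). *Assume C1, C3, E1 and E2. Let $g^\dagger$ minimize $E\varphi_g^2$ over the representing instruments in $\mathcal G$. Then*

$$\widehat\psi-\psi(h^\star)=\frac1K\sum_{k=1}^K\varphi_{g^\dagger}(O_{k1},\dots,O_{kn})+o_p(K^{-1/2}),\qquad\widehat V(\widehat g,\widehat h)\xrightarrow{p}E\varphi_{g^\dagger}^2.$$

*The estimator is regular along the paths of Theorem 5. It attains $V_n$ if $g^\star\in\mathcal G$.*

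In Example 1, a sufficiently large smoothness ball satisfies E2 whenever $\theta>n/(n-1)$. An asymptotically normal estimator is thus available over the whole range in which root-$N$ inference is possible.

## 6 Conclusion and future work

With many small or individually weak experiments, the leave-one-out operator determines how accurately a functional can be learned. It explains when JIVE-type instruments suffice, when nonlinear instruments are needed, and when no procedure achieves the large-cell rate.

Several cases remain open. Our optimality results assume bounded outcomes and equal cell sizes. For large cells with individually strong instruments, the two sides of (4) separate, and the remark in Section 4.1 shows that another quantity is needed. We do not know whether the adaptation factor in Theorem 3 can be removed, or whether $V_n$ is attainable without a class containing $g^\star$. We have not studied computation or numerical performance.

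## Appendix A. Proof for Section 3

*Proof of Theorem 1.* All moments below are conditional on $(\widehat h,\widehat\beta)$. In cell $k$, put

$$d_k=P_k(Y-\widehat h),\qquad r_i=Y_{ki}-\widehat h(X_{ki})-d_k,\qquad u_j=\widehat\beta(X_{kj})-P_k\widehat\beta.$$

Since $\sum_jw_{kij}=1$, the cell contributes $n_kd_kP_k\widehat\beta+B_k+U_k+R_k$ to the sum defining $\widehat\psi^{\,\rm J}$, where

$$B_k=(P_k\widehat\beta)\sum_ir_i,\qquad U_k=\sum_{i\ne j}w_{kij}u_jr_i,\qquad R_k=d_k\sum_{i,j}w_{kij}u_j.$$

**Bias.** We have $d_k=T_K(h_K-\widehat h)(k)$. The conditional bias for $\psi(h_K)$ is therefore

$$\langle\alpha_K-\Pi_K\alpha_K,\widehat h-h_K\rangle-\langle T_K(\widehat\beta-\beta_K),T_K(\widehat h-h_K)\rangle=o_p(\sigma_KN^{-1/2}).$$

**Remainder.** Since $w_{kij}\le3/n_k$, the centered, independent terms $R_k$ satisfy

$$\sum_kER_k^2\le9N\|\widehat\beta\|_\infty^2\|\widehat h-h_K\|^2=o_p(N\sigma_K^2).$$

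**Linear term.** Consider

$$(T_K\widehat\beta)(Y-\widehat h)-\varphi_K=(T_K\widehat\beta)(h_K-\widehat h)+\{T_K(\widehat\beta-\beta_K)\}(Y-h_K).$$

The right side has $L^1$ norm $o_p(\sigma_K)$, by D3–D5 and $\|Y-h_K\|\le2$. The left side has $L^s$ norm $O_p(\sigma_K)$, by D3 and D4. Hölder's inequality makes the $L^2$ norm $o_p(\sigma_K)$. Hence $\sum_kB_k-\sum_{k,i}\varphi_K(k,O_{ki})$ is centered with variance $o_p(N\sigma_K^2)$.

**Quadratic term.** Each $U_k$ is centered and uncorrelated with $B_k$. Also,

$$EU_k^2=v_k\le6\|\widehat\beta\|_\infty^2(1+\|\widehat h\|_\infty)^2.$$

This proves the bound on $s_K^2$ and the expansion when $N/K\to\infty$.

For general cell sizes, discard the $U_k$ with $n_k>N^{1/4}$. There are at most $N^{3/4}$ of them, so their total variance is $o_p(N\sigma_K^2)$. What remains is a sum of independent centered terms: $B_k+U_k$ for each small cell, and $(P_k\widehat\beta)r_i$ for each unit in a large cell. These terms are uniformly $O_p(N^{1/4}\sigma_K)$, and their total variance is $Ns_K^2\{1+o_p(1)\}$. Since $s_K\ge\sigma_K$, the Berry–Esseen inequality gives normality. The final assertion is immediate from D6. ∎

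## Appendix B. Proofs for Section 4

### B.1 Lemmas for the upper bound

**Lemma 1** (Maximal inequality). *Let $\mathcal U$ satisfy the entropy bound in C1. Let $v_1,\dots,v_M$ be independent random linear maps into $\ell^2$, with $\|v_i(f)\|\le t_i\|f\|_\infty$ for random $t_i$. Put $Z=\sum_i(v_i-Ev_i)$. For $0<\delta\le\delta_0$,*

$$\Big(E\sup_{f,f'\in\mathcal U,\ \|f-f'\|_\infty\le\delta}\|Z(f-f')\|^2\Big)^{1/2}\le C\,\delta^{1-1/(2\gamma)}\Big(\sum_iEt_i^2\Big)^{1/2},$$

*where $C$ depends only on $C_0,\gamma,\delta_0$.*

*Proof.* The differences $f-f'$ in the supremum form a class containing $0$, with diameter at most $2\delta$ and entropy $O(\epsilon^{-1/\gamma})$. By symmetrization, we may replace $Z$ by $2\sum_i\eta_iv_i$ for independent fair signs $\eta_i$. Condition on the $v_i$. For fixed vectors $x_i$ in a Hilbert space, Pinelis (1994, Theorem 3.5) gives

$$\Pr\Big(\Big\|\sum_i\eta_ix_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_i\|x_i\|^2}\Big).$$

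Thus the real process $u\mapsto\|\sum_i\eta_iv_i(u)\|$ has sub-Gaussian increments for the metric $(\sum_it_i^2)^{1/2}\|\cdot\|_\infty$. Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) bounds the conditional $L^2$ norm of its supremum by a constant times $(\sum_it_i^2)^{1/2}\int_0^{2\delta}\epsilon^{-1/(2\gamma)}d\epsilon$. Square and take expectations. ∎

**Lemma 2** (Coverage and localization). *Under C1, $\widehat C_\Phi$ is honest. Suppose $\tau^2=E_G\|\Phi(W_1)\|^2<\infty$. Then there is a random variable $R$ with*

$$E_GR\le C\tau^2(1+\sqrt m\Delta)(Km)^{-1/2}$$

*such that every $h=h^\star+f$ accepted in (3) satisfies $\|E\{\Phi(W_1)f(X_{11})\}\|\le R$.*

*Proof.* Given the cell laws and all $W_k$, the $Km$ residuals in $S(h^\star)$ are independent, centered and bounded by $2$. The conditional mean of $\|S(h^\star)\|^2$ is therefore at most $4\widehat\tau^2/(Km)$. Markov's inequality gives honesty.

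Write $\Phi_k=\Phi(W_k)$, and let $\mathbb P_K$ average over cells. Then

$$S(h^\star)-S(h)=Z_1(f)+Z_2(f)+(\bar Pf)(\mathbb P_K-E)\Phi+E\{\Phi_1f(X_{11})\},\tag{6}$$

where

$$Z_1(f)=\frac1{Km}\sum_k\sum_{i\le m}\Phi_k\{f(X_{ki})-P_kf\},\qquad Z_2(f)=(\mathbb P_K-E)\{\Phi\cdot(Pf-\bar Pf)\}.$$

Put

$$R_0=\|S(h^\star)\|+\frac{2\widehat\tau}{\sqrt{aKm}}+\sup_{\mathcal F}\|Z_1\|+\sup_{\mathcal F}\|Z_2\|.$$

Apply Lemma 1 to $Z_1$ conditionally on all $(P_k,W_k)$, and to $Z_2$ unconditionally. This gives $(ER_0^2)^{1/2}\le C\tau\{(Km)^{-1/2}+\Delta K^{-1/2}\}$.

For accepted $h$, the first coordinate of (6) gives $|\bar Pf|\le R_0$. The whole identity then gives the claim with $R=R_0\{1+\|(\mathbb P_K-E)\Phi\|\}$. The bound on $ER$ follows from Cauchy–Schwarz and $\tau\ge1$. ∎

**Lemma 3** (Duality). *Let $\omega^\pm=\sup\{\pm\psi(f):f\in\mathcal F,\ \|A_\ell f\|\le\delta\}$, so that $\omega^++\omega^-=\omega_\ell(\delta)$. For $\delta>0$, there are functions $g_\pm$ of $(O_2,\dots,O_\ell)$ with $\|g_\pm\|\le\omega^\pm/\delta$ and*

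$$\pm\psi(f)\le\omega^\pm+\langle g_\pm,A_\ell f\rangle\qquad(f\in\mathcal F).$$

*Proof.* In $L^2\times\mathbb R$, the convex set $\{(A_\ell f,\psi(f)):f\in\mathcal F\}$ is disjoint from the open convex set $\{(u,t):\|u\|<\delta,\ t>\omega^+\}$. Separation gives $(g,c)\ne0$ with $c\ge0$ and

$$c\,\psi(f)-\langle g,A_\ell f\rangle\le c\,\omega^+-\delta\|g\|\qquad(f\in\mathcal F).$$

Taking $f=0$ shows that $\delta\|g\|\le c\,\omega^+$, so $c>0$. Set $g_+=g/c$. Apply the same argument to $-\psi$ to obtain $g_-$. ∎

### B.2 The perturbation lemma

**Lemma 4.** *Assume C2, let $1\le m\le n-1$, and suppose $\|f\|_\infty\le m/(32\kappa n)$. There is a design $G'$ compatible with $h^\star+f$ such that the total variation distance between the laws of the data under $G$ and $G'$ is at most*

$$4\kappa n\sqrt{K/m}\,\|A_{n+m-1}f\|.$$

*Proof.* **Construction.** Put $\rho=2\kappa\|f\|_\infty\le m/(16n)$ and $\nu'=\nu/(1-\nu f)$. Since $|\nu f|\le\rho/2$, we have $|\nu'|\le2\kappa P$. For $t\in[0,1]$, define

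$$P^t=P+t(Pf)\nu'.$$

This is a probability measure satisfying $(1-\rho)P\le P^t\le(1+\rho)P$. Since $\nu'(\varepsilon-f)=1$, we have $P^1(\varepsilon-f)=-Pf+Pf=0$. Let $G'$ be the law of $P^1$.

Let $M_t=\int(P^t)^{\otimes n}dG$ be the law of one cell. Its density with respect to $M_0$ is a polynomial in $t$ with bounded coefficients, and it is at least $(1-\rho)^n$. Its score $s_t$ is therefore bounded and symmetric. We bound the norm of $s_t$ by testing it against a bounded symmetric function $\varphi$ of $n$ observations.

**The derivative as a leave-one-out moment.** Define the operator $R_tv=v+t(\nu'v)f$. It does not depend on $P$, and it satisfies $P^tv=P(R_tv)$ and $R_t1=1$. Put

$$u=n\,\{\nu'\otimes R_t^{\otimes(n-1)}\}\varphi,$$

a symmetric function of $n-1$ observations. Then

$$\frac d{dt}(P^t)^{\otimes n}\varphi=(Pf)\,P^{\otimes(n-1)}u.$$

Let $\ell=n+m-2$, and let $U$ be the U-statistic with kernel $u$ computed from $O_2,\dots,O_{\ell+1}$. Integrating over $G$ gives

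$$|M_t(s_t\varphi)|=|E\{f(X_1)U\}|\le\|A_{n+m-1}f\|\,\|U\|.\tag{7}$$

**The second moment of $U$.** For a symmetric kernel $v$ of order $d$, write $\pi_j^Pv=\{(I-P)^{\otimes j}\otimes P^{\otimes(d-j)}\}v$. Hoeffding's (1948) variance formula, in terms of these projections, gives

$$E(U^2\mid P)=\sum_{j=0}^{n-1}\frac{\binom{n-1}j^2}{\binom\ell j}\|\pi_j^Pu\|_P^2,\qquad(P^t)^{\otimes n}\varphi^2=\sum_{j=0}^n\binom nj\|\pi_j^{P^t}\varphi\|_{P^t}^2.\tag{8}$$

The subscripts indicate $L^2$ norms under the corresponding product measures. Both $\nu'$ and $(I-P)R_t$ annihilate constants, so

$$\pi_j^Pu=n\,\big[\nu'\otimes\{(I-P)R_t\}^{\otimes j}\big]\,\pi_{j+1}^{P^t}\varphi.$$

As a functional on $L^2(P^t)$, $\nu'$ has squared norm at most $4\kappa^2/(1-\rho)\le8\kappa^2$. Also $\|R_tv\|_P\le(1+\rho)\|v\|_P$. Hence $(I-P)R_t$, as a map from $L^2(P^t)$ to $L^2(P)$, has squared norm at most $(1+\rho)^2/(1-\rho)\le e^{4\rho}$. Operator norms multiply under tensor products, so

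$$\|\pi_j^Pu\|_P^2\le8\kappa^2n^2e^{mj/(4n)}\|\pi_{j+1}^{P^t}\varphi\|_{P^t}^2.\tag{9}$$

Next, $n\binom{n-1}j=(j+1)\binom n{j+1}$. Since $\ell\le2n$ and $j<n$,

$$\frac{\binom{n-1}j}{\binom\ell j}\le\Big(1-\frac{m-1}\ell\Big)^j\le e^{1/2}e^{-mj/(2n)}.$$

Finally, $(j+1)e^{-xj}\le(j+1)/(1+xj)\le1/x$ for $0<x\le1$. Substituting these facts and (9) into (8) yields

$$E(U^2\mid P)\le8e^{1/2}\kappa^2n\max_j\{(j+1)e^{-mj/(4n)}\}\,(P^t)^{\otimes n}\varphi^2\le\frac{64\kappa^2n^2}m\,(P^t)^{\otimes n}\varphi^2.$$

**Conclusion.** Integrate over $G$ and take $\varphi=s_t$ in (7). This gives

$$(M_ts_t^2)^{1/2}\le8\kappa nm^{-1/2}\|A_{n+m-1}f\|.$$

The score of $M_t^{\otimes K}$ is centered with variance $KM_ts_t^2$. For any event $B$, Cauchy–Schwarz applied to $\mathbf 1_B-1/2$ gives $|\frac d{dt}M_t^{\otimes K}(B)|\le\frac12(KM_ts_t^2)^{1/2}$. Integrate over $t\in[0,1]$. ∎

### B.3 Proofs of the main results

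*Proof of Theorem 2.* **Lower bound.** Let $f_0\in\mathcal F$ satisfy $\|A_{n+m-1}f_0\|\le\delta$, and put $f=mf_0/(64\kappa n)$. Since $1=\nu\varepsilon\le2\kappa$, the scaling factor is below $1$, so $h^\star+f\in\mathcal H$. Since $\|f_0\|_\infty\le2$, Lemma 4 applies and bounds the total variation distance by $1/16$.

An honest interval covers $\psi(h^\star)$ under $G$, and $\psi(h^\star+f)$ under $G'$, each with probability at least $1-a$. Under $G$ it therefore covers both with probability at least $1-2a-1/16\ge7/16$. Consequently,

$$E_G|\widehat C|\ge\frac7{16}\cdot\frac m{64\kappa n}|\psi(f_0)|.$$

The supremum of $|\psi(f_0)|$ is at least $\omega_{n+m-1}(\delta)/2$, and $7/2048>1/300$.

**Upper bound.** Apply Lemma 3 with $\ell=n-m+1$. Take $\Phi=(1,g_+/\|g_+\|,g_-/\|g_-\|)$, omitting any function of norm zero. Then $\tau^2\le3$. By Lemma 2, each accepted $h=h^\star+f$ satisfies $|\langle g_\pm,A_\ell f\rangle|\le\|g_\pm\|R$. Hence $\pm\psi(f)\le\omega^\pm(1+R/\delta)$, and

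$$|\widehat C_\Phi|\le\omega_\ell(\delta)(1+R/\delta).$$

Take expectations. ∎

*Proof of Corollary 2.* If $g$ satisfies (5), then $\omega_n(\delta)\le2\|g\|\delta$, and Corollary 1(i) applies.

By (2), $\omega_n(\delta)/\delta$ is nondecreasing as $\delta\downarrow0$. Suppose it stays bounded. The functions $g_+$ of Lemma 3 are then bounded in $L^2$. A weak limit $g$ along a sequence $\delta\downarrow0$ satisfies $\psi(f)\le\langle g,A_nf\rangle$ on $\mathcal F$. Interiority gives equality, and symmetrizing $g$ gives a representing instrument. If none exists, the ratio must therefore diverge, and Corollary 1(i) applies again. ∎

*Proof of Theorem 3.* Constants may depend on $a,b,n,C_0,\gamma$. Since $\sum_jPe_j^2/j^2\le2b$, we have $\tau^2\le(2b)^{n-1}$. Lemma 2 therefore holds with $ER\lesssim K^{-1/2}$.

Define $u_f=\int(Pf)\,p^{\otimes(n-1)}dG$. Then $A_nf=u_f/\int p^{\otimes(n-1)}dG$, so C3 gives

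$$\|A_nf\|\asymp\|u_f\|_\mu,\tag{10}$$

where $\|\cdot\|_\mu$ is the $L^2$ norm under the product of copies of $\mu$.

The coordinates of $E\{\Phi^\circ(W)f(X_1)\}$ are the tensor basis coefficients of $u_f$ divided by $\prod_lj_l$. For accepted $h^\star+f$, the projection of $u_f$ onto indices at most $D$ thus has norm at most $D^{n-1}R$. By telescoping the tensor product, the remainder has norm at most

$$(n-1)b^{n-2}\int|Pf|\,\|p-p^{[D]}\|_\mu\,dG\lesssim\|Tf\|\sqrt{\rho_D}.$$

Combining this with (1) and (10) gives

$$\|A_nf\|\lesssim D^{n-1}R+\sqrt{\rho_D\|A_nf\|},$$

and hence $\|A_nf\|\lesssim D^{n-1}R+\rho_D$. Apply (2) with $\delta=K^{-1/2}$ and take expectations. ∎

*Proof of Theorem 4.* (i) The density of the cell at location $z$ is

$$p_z(x,y)=p_\xi(x-z)\{1+yh^\star(x)+c_0y\}-c_0y,$$

and $P_zf=\sum_j\lambda_jf_je^{\mathrm ijz}$. This gives the formula for $\|Tf\|$. Let

$$v_f(x_2,\dots,x_n)=\int(P_zf)\prod_{l=2}^np_\xi(x_l-z)\,dz.$$

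Averaging $u_f$ over the outcomes gives $v_f$. Conversely, expanding the product of the $p_z$ expresses $u_f$ as a sum of $2^{n-1}$ terms. Each term is a bounded function times an average of $v_f$ over some of its arguments. Hence (10) gives $\|A_nf\|\asymp\|v_f\|_\mu$.

By Parseval's identity,

$$\|v_f\|_\mu^2=\sum_j\lambda_j^2|f_j|^2\sum_{j_2+\dots+j_n=j}\ \prod_l\lambda_{j_l}^2.$$

In the inner sum, $\sum_lj_l^2=j^2/(n-1)+\sum_l\{j_l-j/(n-1)\}^2$. That sum is therefore $\lambda_j^{2/(n-1)}$ times a finite positive number depending only on $j$ modulo $n-1$. This proves (i).

(ii) We have $\frac12\mathcal H\subseteq\mathcal F\subseteq2\mathcal H$. By (i), the set defining $\omega_n(\delta)$ lies between constant multiples of the ellipsoid $\sum_j\{(1+j^2)^2+\lambda_j^{2r}/\delta^2\}|f_j|^2\le1$. Maximizing $\psi_\theta$ over this ellipsoid gives

$$\omega_n(\delta)^2\asymp\sum_j\frac{\lambda_j^{2\theta}}{(1+j^2)^2+\lambda_j^{2r}/\delta^2}.\tag{11}$$

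After division by $\delta^2$, the sum increases to $\sum_j\lambda_j^{2(\theta-r)}$ as $\delta\downarrow0$. Thus $\omega_n(\delta)\asymp\delta$ if $\theta>r$, and $\omega_n(\delta)/\delta\to\infty$ otherwise.

Now let $\theta\le r$. For $0<t<\theta/r$, the $j$th term of (11) is at most $\delta^{2t}\lambda_j^{2(\theta-rt)}$, so $\omega_n(\delta)=O(\delta^t)$. For the reverse bound, take the smallest $j\ge0$ with $\lambda_j^r\le\delta$. Then $j=O(\sqrt{\log(1/\delta)})$. Since $\lambda_j=\lambda_{j-1}\lambda^{2j-1}$, we also have $\lambda_j^r=\delta^{1+o(1)}$. That single term is $\delta^{2\theta/r+o(1)}$. Hence $\omega_n(\delta)=\delta^{\theta/r+o(1)}$, and Corollary 1(i) proves (ii).

(iii) For each $j$, choose integers $j_2,\dots,j_n$ that sum to $j$ and differ by at most one. Then $\prod_l\lambda_{j_l}\asymp\lambda_j^{1/(n-1)}$, and

$$E\big\{e^{-\mathrm i\sum_lj_lX_l}f(X_1)\big\}=f_j\lambda_j\prod_l\lambda_{j_l}.$$

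Consider the series

$$\sum_j\frac{\lambda_j^{\theta-1}}{\prod_l\lambda_{j_l}}\,e^{-\mathrm i\sum_lj_lx_l}.$$

Its coefficients are of order $\lambda_j^{\theta-r}$, so it is infinitely differentiable when $\theta>r$. Its symmetrized real part satisfies (5). For an additive instrument, (5) forces $\beta_j=\lambda_j^{\theta-2}$, which is square summable exactly when $\theta>2$. ∎

## Appendix C. Proofs for Section 5

### C.1 The efficiency bound

Let $\mathcal Q$ be the set of laws $Q$ with $Q\varepsilon=0$ whose $\mu$-density is bounded above and away from zero. It is nonempty by C3. In the spirit of functional differencing (Bonhomme, 2012), we first describe the statistics that are centered under every such law.

**Lemma 5.** *If $\varphi\in L^2(\mu^{\otimes n})$ is symmetric and $Q^{\otimes n}\varphi=0$ for all $Q\in\mathcal Q$, then $\varphi=\varphi_g$ for some symmetric $g\in L^2(\mu^{\otimes(n-1)})$.*

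*Proof.* Let $\mathcal E=\{v\in L^\infty(\mu):\mu(v\varepsilon)=0\}$, and let $p_0$ be the density of a member of $\mathcal Q$. For $v\in\mathcal E$ and small $|t|$, the function $p_0+tv$ is proportional to the density of a member of $\mathcal Q$. The polynomial $t\mapsto\langle\varphi,(p_0+tv)^{\otimes n}\rangle_\mu$ therefore vanishes identically. Its leading coefficient gives $\langle\varphi,v^{\otimes n}\rangle_\mu=0$. By polarization and symmetry, $\varphi$ is orthogonal to $v_1\otimes\dots\otimes v_n$ for all $v_i\in\mathcal E$.

Let $\pi$ project $L^2(\mu)$ onto the orthogonal complement of $\varepsilon$. Since $\varepsilon$ is bounded, $\mathcal E$ is dense in that complement. Thus $\pi^{\otimes n}\varphi=0$, and telescoping gives

$$\varphi=\sum_{i=1}^n\{\pi^{\otimes(i-1)}\otimes(I-\pi)\otimes I^{\otimes(n-i)}\}\varphi=\sum_{i=1}^n\varepsilon(o_i)g_i(o_{-i})$$

for square-integrable $g_i$. Averaging over permutations gives the stated form. ∎

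*Proof of Theorem 5.* Use $d\nu=\varepsilon\,d\bar P/\bar P\varepsilon^2$, which has a bounded $\mu$-density. Let $f$ belong to the convex cone generated by $\mathcal F$. Let $\Lambda$ be a finitely supported nonnegative measure on $\mathcal Q$, with mass $|\Lambda|$. For small $t\ge0$, put $h_t=h^\star+tf\in\mathcal H$. Let $G_t$ be the image of $(1-t|\Lambda|)G+t\Lambda$ under

$$P\mapsto P+\frac{t\,Pf}{1-t\,\nu f}\,\nu.$$

As in Lemma 4, $G_t$ is compatible with $h_t$. By C3, the likelihood ratio of one cell is $1+ts+O(t^2)$ uniformly, for a bounded symmetric score $s$. The path is therefore differentiable in quadratic mean. For symmetric square-integrable $\varphi$,

$$E(s\varphi)=n\int(Pf)\{\nu\otimes P^{\otimes(n-1)}\}\varphi\,dG+\int(Q^{\otimes n}\varphi-E\varphi)\,d\Lambda(Q).\tag{12}$$

The score is linear in $(f,\Lambda)$, so the scores form a convex cone. Since $\nu\varepsilon=1$ and $P\varepsilon=Q\varepsilon=0$, (12) gives

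$$E(s\varphi_g)=E\{g(W)f(X_1)\}.\tag{13}$$

The derivative of $\psi(h_t)$ is $\psi(f)$. Hence $\varphi_g$ is a gradient along these paths exactly when $g$ is a representing instrument.

A gradient thus exists. Let $\varphi^\star$ be its projection onto the closed linear span of the scores. This is a centered symmetric function, and it is the unique gradient of smallest norm. Taking $f=0$ in (12) gives $Q^{\otimes n}\varphi^\star=0$ for all $Q\in\mathcal Q$. By Lemma 5, $\varphi^\star=\varphi_{g^\star}$ for some $g^\star$. By (13), $g^\star$ is a representing instrument, so $E(\varphi^\star)^2=V_n$.

Theorems 25.20 and 25.21 of van der Vaart (1998) apply to paths whose scores form a convex cone and along which the target has a gradient. They state that every regular limit law is a convolution with $\mathcal N(0,E(\varphi^\star)^2)$, and that the local asymptotic minimax quadratic risk is at least $E(\varphi^\star)^2$. They use the target only through its values along the paths. This proves (i) and (ii).

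Finally, expanding the square shows that

$$nP^{\otimes n}\varphi_g^2=P\varepsilon^2\cdot P^{\otimes(n-1)}g^2+(n-1)P^{\otimes(n-2)}\Big[\Big\{\int\varepsilon(o)g(o,\cdot)\,dP(o)\Big\}^2\Big].\tag{14}$$

Under C3, $g\mapsto E\varphi_g^2$ is therefore positive definite, which gives uniqueness of $g^\star$. The function $q(P)=P^{\otimes(n-1)}g^\star$ is feasible in the definition of $V_\infty$. Thus (14) gives

$$nV_n\ge V_\infty+\int P\varepsilon^2\operatorname{Var}\{g^\star(W)\mid P\}\,dG.$$

By C3, the integral vanishes only if $g^\star$ is almost surely constant. In that case, (5) makes $\psi$ a multiple of $\bar P$ on $\mathcal F$. ∎

### C.2 Attaining the bound

*Proof of Theorem 6.* The classes $\mathcal H$ and $\mathcal G$ are compact in the supremum norm and the criteria are continuous, so all minimizers exist. Convexity, (14) and E2 make $g^\dagger$ unique. Each empirical average below is Lipschitz in $(g,h)$ over a compact set, and hence satisfies a uniform law of large numbers.

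**Consistency of $\widehat h$.** The class $\mathcal G^+$ satisfies the entropy bound with a larger constant. Apply Lemma 1, with one summand per cell, to dyadic shells of $\|g-g'\|_\infty$. This gives

$$E\widehat\Gamma(h^\star)\lesssim K^{-1/2}\sum_{j\ge0}2^{-j\{1-1/(2\gamma)-\zeta\}}\lesssim K^{-1/2}.$$

Hence $\widehat\Gamma(\widehat h)=O_p(K^{-1/2})$. Taking $g=g_{\widehat h}$ and $g'=0$ in the definition of $\widehat\Gamma$ shows that $\mathbb E_K[g_{\widehat h}(Y-\widehat h)]=o_p(1)$. Now $\mathbb E_K[g_h(Y-h)]$ converges uniformly to $\|T(h-h^\star)\|^2$. By E1, this continuous function on the compact set $\mathcal H$ vanishes only at $h^\star$. Therefore $\|\widehat h-h^\star\|_\infty=o_p(1)$.

**Consistency of $\widehat g$.** Write $V(g)=E\varphi_g^2$, and let $B$ be the population version of $\widehat B$. The zeros of $B$ are the representing instruments in $\mathcal G$. Uniformly on $\mathcal G$, $\widehat V(\cdot,\widehat h)\to V$ and $\widehat B\to B$ in probability.

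Lemma 1 gives $\widehat B(g^\dagger)=O_p(K^{-1/2})$, so the objective at $g^\dagger$ is $V(g^\dagger)+o_p(1)$. It follows that $B(\widehat g)=o_p(1)$ and $V(\widehat g)\le V(g^\dagger)+o_p(1)$. The continuous function $B+\{V-V(g^\dagger)\}_+$ vanishes on $\mathcal G$ only at $g^\dagger$. Thus $\|\widehat g-g^\dagger\|_\infty=o_p(1)$, which also proves consistency of the variance estimator.

**Expansion.** Put $\widehat f=\widehat h-h^\star$. Using (5) for $g^\dagger$, we have the exact identity

$$\widehat\psi-\psi(h^\star)-\mathbb E_K[g^\dagger\varepsilon]=-(\mathbb E_K-E)[g^\dagger\widehat f\,]+\mathbb E_K[(\widehat g-g^\dagger)(Y-\widehat h)],$$

where $E$ treats $\widehat f$ as fixed. The first term on the right is $o_p(K^{-1/2})$, by Lemma 1 and $\|\widehat f\|_\infty=o_p(1)$. The second is bounded in absolute value by

$$\widehat\Gamma(\widehat h)\,\|\widehat g-g^\dagger\|_\infty^\zeta=o_p(K^{-1/2}).$$

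Since $\mathbb E_K[g^\dagger\varepsilon]$ is the average of $\varphi_{g^\dagger}$ over cells, the expansion follows. By (13), $\varphi_{g^\dagger}$ is a gradient, so Le Cam's third lemma gives regularity. If $g^\star\in\mathcal G$, then $g^\dagger=g^\star$ and the asymptotic variance is $V_n$. ∎
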